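# Lower Approximations and Forced Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite sample forces a sentence if every grammar of a given class which generates the sample also generates this sentence. The forced sentences form the lower approximation, studied by Buszkowski [3] for $k$-valued categorial grammars. We ask how hard it is to tell whether a sample forces anything new. For functor-argument structures and $k=1$, the problem is solvable in polynomial time, and if a new structure is forced, then so is one of linear size. For every $k\geq 2$, it is 2-EXPTIME-complete, for both functor-argument structures and phrase structures, and the smallest new structure can be of triply exponential size. For strings, it is undecidable for every $k\geq 1$, over a fixed lexicon.

## 1. Introduction

A learner who receives only correct sentences can be sure of a further sentence if it belongs to all admissible languages compatible with the data. Following the theory of rough sets [14], Buszkowski [3] calls the set of such sentences the lower approximation of the unknown language. He shows that, for $k$-valued classical categorial grammars, it is the intersection of finitely many languages, whose grammars are found by the unification procedure of [4]. These classes are learnable in the sense of Gold [9] and have finite elasticity [10]. Consequently, on every text, the lower approximation eventually equals the language being learned.

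As observed in [3], a lower approximation may be trivial, that is, equal to the sample. Convergence excludes this for all sufficiently large samples of an infinite language, but it says nothing about the sample at hand. So the following question arises. *Given a sample, how hard is it to decide whether it forces a new sentence, and how long can the shortest such sentence be?*

For rigid (1-valued) grammars and functor-argument structures, the answer is easy: polynomial time suffices, and a sample of size $n$ which forces a new structure forces one of size at most $3n$. Our main result is that, for each $k\geq 2$, the problem is complete for doubly exponential time. This holds for both functor-argument structures and phrase structures, the lexicon being a part of the input. Furthermore, there are samples of size polynomial in $m$ which force infinitely many new structures, but none with fewer than $2^{2^{2^m}}$ words. For strings, we prove that the problem is undecidable, already for rigid grammars. We also obtain lower approximations which are not context-free, as requested in [3].

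Earlier lower bounds for these classes concern the existence of a grammar compatible with the data. This problem is NP-hard [6], and parameterized versions are studied in [7]. The lower approximation reappears, under the name of closure, in the theory of language generation [11, 13], where its new elements are the safe outputs of a generator. The closest quantitative results known to us are due to Arenas, Barceló, Cofré and Kozachinskiy [1]. They show that generation may require doubly exponentially many examples for a finite family of finite automata, and that there is no computable bound for pairs of context-free grammars. There the family of hypotheses is designed for the purpose. Here the hypotheses are all $k$-valued grammars, and only a positive sample can be designed.

Two ideas in our proof are borrowed. Letting different automata watch different memory cells is familiar from lower bounds for the intersection problem [12, 15]. Using a bound on the number of types to enforce choices goes back to NP-hardness proofs such as [6]. The new point is a sample which forces all successful computations of a machine and *nothing else*. In particular, no piece of a computation may be forced to fit into a sentence of the sample.

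Section 2 contains definitions and upper bounds. Section 3 introduces a model of computation suited to our problem, and section 4 a coding of terms by structures. The main results are proved in section 5.

## 2. Grammars and approximations

*Types* are built from atomic types by $/$ and $\backslash$. One atomic type S is designated. A *grammar* $G$ assigns finitely many types to each atom of a finite lexicon. It is *$k$-valued* if no atom gets more than $k$ types, and *rigid* if it is 1-valued. $\mathcal G_k$ denotes the class of $k$-valued grammars. Throughout the paper, $k$ is fixed.

*Functor-argument structures* (f-structures) are built from lexical atoms by two operations, $(XY)_1$ and $(XY)_2$; the index points to the functor. A lexical atom has the types assigned to it by $G$, and compound structures receive types by two rules:

- if $X$ has type $A/B$ and $Y$ has type $B$, then $(XY)_1$ has type $A$;
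- if $X$ has type $B$ and $Y$ has type $B\backslash A$, then $(XY)_2$ has type $A$.

The f-language of $G$ consists of the f-structures of type S. Erasing indices gives *phrase structures* (p-structures) and the p-language of $G$; thus both rules apply to a p-structure $(XY)$. Erasing brackets gives the string language $L(G)$. Comparing the lengths of types yields a fact which we use repeatedly.

(U) In a derivation, the types used for $X$ and $Y$ determine the functor of $(XY)$ and the resulting type.

A *sample* is a nonempty, finite set $D$ of expressions of one kind: f-structures, p-structures or strings. The *size* of an expression is the number of occurrences of lexical atoms in it, and the size of $D$ is the sum of the sizes of its elements. $D$ is *consistent* if some grammar in $\mathcal G_k$ generates all its elements. In this case $\mathrm{LA}_k(D)$ denotes the intersection of the languages (of the appropriate kind) of all such grammars. This is the set $\mathrm{LA}^{\mathcal G_k}(L,D)$ of [3]. It depends neither on $L$ nor on lexical atoms absent from $D$. Elements of $\mathrm{LA}_k(D)-D$ are called *new* expressions forced by $D$.

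*The nontriviality problem* is to decide, given $D$, whether $D$ is consistent and $\mathrm{LA}_k(D)\neq D$.

For instance, let $D$ consist of (John runs)$_2$, (Mary runs)$_2$ and (John sleeps)$_2$. For $k=1$, it forces (Mary sleeps)$_2$. For $k=2$, it forces nothing new, since each of the three sentences can use a subject type of its own.

We recall the procedure of [4, 3]. Let $D$ be a sample of f-structures. Label all roots by S and all argument nodes by distinct variables. Label each functor node by the type which takes the label of its sibling to the label of its parent. The labels of leaves form a grammar $\mathrm{GF}(D)$. Now divide the occurrences of each lexical atom into at most $k$ groups. If some substitution makes the labels within every group equal, take a most general such substitution $\sigma$ and form $\mathrm{GF}(D)\sigma$. Let $\mathrm{OUT}_k(D)$ be the set of grammars so obtained. For p-structures and strings, one first puts f-structures on the elements of $D$ in all possible ways.

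The next proposition is the case $\mathcal G=\mathcal G_k$ of theorems 5.1 and 5.3 in [3]. Their proofs use only the divisions just described, and they apply to p-structures as well.

**Proposition 2.1.** $D$ is consistent iff $\mathrm{OUT}_k(D)\neq\emptyset$. In this case, $\mathrm{LA}_k(D)$ is the intersection of the languages of the grammars in $\mathrm{OUT}_k(D)$.

Upper bounds follow by standard facts on tree automata [8].

**Proposition 2.2.** Let $D$ be a sample of f-structures or p-structures, of size $n$.

(i) One can decide in time $2^{2^{O(n)}}$ whether $D$ is consistent, whether it forces a new structure, and whether it forces infinitely many. If it forces a new structure, then it forces one of size at most $2^{2^{2^{O(n)}}}$.

(ii) For $k=1$ and f-structures, these bounds can be replaced by $n^{O(1)}$ and $3n$, respectively.

**Proof:**
$\mathrm{OUT}_k(D)$ contains at most $(2k)^n$ grammars. Consider one of them. Before unification, the set of labels of nodes has at most $2n$ elements and is closed under subtypes. A step of the unification algorithm replaces a variable by a current label not containing it, and this preserves closure under subtypes. So every subtype occurring in the resulting grammar is the final label of a node. The grammar can therefore be regarded as a tree automaton with at most $2n$ states. It is computable in polynomial time, if equal subtypes are shared.

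The complement of $D$ is recognized with at most $2n+1$ states. The product of all these automata recognizes $\mathrm{LA}_k(D)-D$ and has $s=2^{2^{O(n)}}$ states. Emptiness and finiteness are decidable in time polynomial in $s$. If the language is nonempty, it contains a structure of height at most $s$, hence of size at most $2^s$. This proves (i).

In case (ii) there is at most one grammar, which gives the time bound. Let $X$ be new. If $X$ occurs as a substructure in $D$, its size is at most $n$. Otherwise take a minimal substructure $Y$ of $X$ which does not occur in $D$. Both its constituents occur in $D$, so its size is at most $2n$. The type of $Y$ is the final label of some node in $D$. Putting $Y$ at this node gives a new structure of size at most $3n$. □

## 3. Programs with memory

A *program* $P$ has a finite set $R$ of *registers* and an address length $m$, written in unary. A *cell* is an element of $R\times\{0,1\}^m$, and a *memory* is a function from cells to $\{0,1\}$. A *subcube* is a set of all addresses with prescribed values in some coordinates.

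The program also has a finite set of *states*, with an initial state $q_0$, and a finite set of *rules*. Each state $q$ has a *scope* $Z(q)=R_q\times C_q$, where $\emptyset\neq R_q\subseteq R$ and $C_q$ is a subcube. Rules have the forms
$$q\to q_1,\qquad q\to q_1q_2,\qquad q\to b\quad(b\in\{0,1\}).$$
A rule of the last form is *terminal*, and it is allowed only if $R_q$ has one element.

A *tree* from $q$ is a finite tree whose nodes are labeled by rules. The *state* of a node is the left side of its rule. The root has state $q$, the children of a node have the states on the right side of its rule, and the leaves carry terminal rules. A *run* on a tree attaches a memory to each node so that:

(R1) the memory of a non-root node with state $q$ agrees on $Z(q)$ with the memory of its parent;

(R2) the memory of a leaf with rule $q\to b$ is constantly $b$.

Thus, on entering a state, the program may rewrite all cells outside its scope. $\mathrm{Succ}(P)$ denotes the set of trees from $q_0$ which have a run.

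Two states are *opposed* if their scopes are disjoint. Let $N$ be a set of states. An *$N$-coloring* of a tree gives each node a bit so that a leaf with rule $q\to b$ gets $b$, and each non-root node with state in $N$ gets the same bit as its parent. For a cell $c$, put $N_c=\{q: c\in Z(q)\}$.

**Lemma 3.1.** A tree has a run iff it has an $N_c$-coloring for every cell $c$. In this case it has an $N$-coloring for every set $N$ which contains no two opposed states.

**Proof:**
A run is the same thing as a family of $N_c$-colorings, one for each $c$. Let $N$ contain no opposed states. If no state in $N$ has a terminal rule, color the leaves as required and all other nodes by 0. Otherwise $R_q=\{\rho\}$ for some $q\in N$, whence $\rho\in R_{q'}$ for all $q'\in N$. The subcubes $C_{q'}$, $q'\in N$, meet pairwise. So no coordinate is prescribed in two different ways, and these subcubes have a common address $\alpha$. Then $N\subseteq N_{(\rho,\alpha)}$, and an $N_{(\rho,\alpha)}$-coloring is an $N$-coloring. □

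**Lemma 3.2.** Fix an alternating Turing machine $M$ working in space $2^{n^{O(1)}}$. From an input $w$ one can compute, in polynomial time, a program $P$ such that $\mathrm{Succ}(P)$ is infinite if $M$ accepts $w$, and empty otherwise. Every tree in $\mathrm{Succ}(P)$ has at least as many nodes as some accepting computation tree of $M$ on $w$.

**Proof:**
Say that $q$ *accepts* a memory $\mu$ if some tree from $q$ has a run whose root memory agrees with $\mu$ on $Z(q)$. We first build some commands.

States whose scope contains all cells provide disjunction (several rules) and conjunction (a rule $q\to q_1q_2$). A state with scope $\{\rho\}\times\{0,1\}^m$ and a single terminal rule with bit $b$ accepts exactly the memories in which $\rho$ is constantly $b$. We denote this state by $[\rho=b]$. A state with scope $(R-R')\times\{0,1\}^m$ and a single rule leading to $q'$ means: guess new contents of the registers in $R'$ and go to $q'$.

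Some registers will be used as Boolean variables, by keeping their contents constant. To set a variable $x$ to $b$ and go to $q'$, guess $x$ and take the conjunction of $[x=b]$ and $q'$. The conjunction of these commands for $b=0,1$ expresses universal quantification over $x$.

Next, suppose that variables $x_1,\ldots,x_m$ hold bits $a_1,\ldots,a_m$, and that $\rho$ is another register. We test whether the cell $(\rho,a_1\ldots a_m)$ holds $b$. Take states $r_i$ with full scope and states $r_{i,v}$ with scope $R\times\{\alpha:\alpha_i=v\}$, for $1\leq i\leq m$, $v\in\{0,1\}$. Put $r_{m+1}=[\rho=b]$, and take the rules
$$r_i\to[x_i=v]\;r_{i,v},\qquad r_{i,v}\to r_{i+1}.$$
Assume that $r_1$ accepts, with choices $v_1,\ldots,v_m$. Cells with address $v_1\ldots v_m$ lie in the scope of every $r_{i,v_i}$, so they keep their values until they are tested. Hence $v_i=a_i$ for all $i$, and the cell in question holds $b$. Conversely, assume that it holds $b$. Choose $v_i=a_i$ and, on entering $r_{i,a_i}$, write $b$ in all cells $(\rho,\alpha)$ with $\alpha_i\neq a_i$. At the end $\rho$ is constantly $b$, so $r_1$ accepts.

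Consequently, with polynomially many states, we can test any sentence $\forall x_1\ldots\forall x_l\,\varphi$, where $\varphi$ is a Boolean combination of formulas $x_i=b$ and $\rho[x_{i_1}\ldots x_{i_m}]=b$. Negations are eliminated by pushing them inwards and changing $b$.

We may assume that $M$ has one tape, uses at most $2^m$ squares, where $m$ is polynomial in $|w|$, and that every non-halting configuration has two successors, numbered 0 and 1. A configuration is a word of length $2^m$, with the machine state written in the scanned square. It can be stored in a fixed number of registers. We use two lists $\mathsf A,\mathsf B$ of such registers. The following properties are expressed by sentences of the above form, of polynomial size:

- $\mathsf A$ is the initial configuration for $w$;
- the configuration $\mathsf A$ is accepting, existential or universal, respectively (no square holds a machine state of another kind);
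- $\mathsf A=\mathsf B$;
- $\mathsf B$ is the $i$-th successor of the configuration $\mathsf A$.

The last sentence says that, for all three consecutive addresses modulo $2^m$, the middle symbol of $\mathsf B$ is the appropriate function of the three symbols of $\mathsf A$.

The program guesses $\mathsf A$, tests that it is initial, and goes to a state $q$. In $q$ it has three options: test that $\mathsf A$ is accepting; test that it is existential and go to one of $q^0,q^1$; test that it is universal and go to both $q^0,q^1$. In $q^i$ it guesses $\mathsf B$, tests that $\mathsf B$ is the $i$-th successor of $\mathsf A$, guesses $\mathsf A$, tests $\mathsf A=\mathsf B$, and returns to $q$.

In any run, the nodes with state $q$ form an accepting computation tree of $M$. Conversely, every accepting computation tree arises in this way. Finally, we give $q_0$ full scope and add the rule $q_0\to q_0$, so that $\mathrm{Succ}(P)$ is infinite whenever it is nonempty. □

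## 4. Terms as structures

In this section $k\geq 2$. All arguments cover both f-structures and p-structures; for the latter, indices are to be erased.

We consider finite signatures in which each symbol $g$ has an arity and a *capacity* $\kappa(g)\in\{1,2\}$. Symbols of arity 0 and capacity 1 are called *names*. We use each symbol $g$ as a lexical atom and define
$$B_0=g,\qquad B_{i+1}=(B_iB_i)_1,\qquad H_g=B_{k-\kappa(g)}.$$
$H_g$ is called the *head* of $g$. The *code* of a term $g(X_1,\ldots,X_j)$ is the structure $Y_j$, where $Y_0=H_g$ and
$$Y_i=(Y_{i-1}X_i)_1\ \text{ for odd } i,\qquad Y_i=(X_iY_{i-1})_2\ \text{ for even } i.$$
Here each $X_i$ stands for its own code. We write $g[X_1,\ldots,X_j]$ for $g(X_1,X_1,\ldots,X_j,X_j)$.

An *automaton* is a set of transitions $g(A_1,\ldots,A_j)\to A$, where $A,A_1,\ldots,A_j$ are atomic types, with at most $\kappa(g)$ transitions for each $g$. A term $g(X_1,\ldots,X_j)$ *reaches* $A$ if, for some such transition, each $X_i$ reaches $A_i$. The automaton *accepts* the terms which reach S.

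**Lemma 4.1.** Distinct terms have distinct codes. For every automaton there is a $k$-valued grammar which generates exactly the codes of the accepted terms.

**Proof:**
With a transition $g(A_1,\ldots,A_j)\to A$ we associate a type $C_0$. Put $C_j=A$, and let $C_{i-1}$ be $C_i/A_i$ for odd $i$ and $A_i\backslash C_i$ for even $i$. Let $l=k-\kappa(g)$, and take new atomic types $x_0,\ldots,x_{l-1}$, used for $g$ only. Assign to $g$ the types
$$x_i/x_{i-1}/\cdots/x_0\quad(0\leq i<l),\qquad C_0/x_{l-1}/\cdots/x_0\quad(\text{one for each transition of } g),$$
with brackets associated to the left. These are at most $k$ types.

All argument types are atomic. So an f-structure of atomic type consists of a lexical atom applied to all the arguments of one of its types, and these arguments are again of atomic type. Since $B_i$ is $g$ applied successively to $B_0,\ldots,B_{i-1}$, induction shows that $B_i$ is the only f-structure of type $x_i$. A second induction shows that, for any other atomic type $A$, the f-structures of type $A$ are the codes of the terms reaching $A$.

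A code with indices clearly determines its term, so it remains to recover the indices from the p-structure. For $i\geq 1$, the structure $Y_i$ contains a symbol of positive arity and a symbol of arity 0. Hence the heads are the maximal substructures built from a single lexical atom. Give each head $H_g$ the type $C_0$ of the transition $g(\mathrm S,\ldots,\mathrm S)\to\mathrm S$. Every code, with its indices, has a derivation from these types. By (U), they determine all indices above the heads. □

From now on we identify terms with their codes. An arbitrary $k$-valued grammar need not come from an automaton, and on p-structures it may choose unintended functors. The next lemma states what it must nevertheless do.

**Lemma 4.2.** Let $G\in\mathcal G_k$.

(i) $H_g$ has at most $\kappa(g)$ types in $G$. In particular, a name $v$ occurring in a generated term has exactly one type, denoted by $\tau(v)$.

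(ii) Let $\kappa(d)=2$, and let $G$ generate three terms $d[v_{i1},\ldots,v_{ij}]$, $i=1,2,3$, whose arguments are names. Then, for some $i\neq i'$, we have $\tau(v_{il})=\tau(v_{i'l})$ for all $l$.

(iii) Let $\kappa(t)=1$, let $p$ be a name, and let $X$ be a term whose arguments, if any, are names. Suppose that $G$ generates $t[p,p,p]$ and all terms obtained from it by replacing occurrences of $p$ by $X$. Then $X$ has type $\tau(p)$.

**Proof:**
(i) Each type of $(YY)$ is the result of applying one type of $Y$ to another, and it is determined by the functor type. A shortest type of $Y$ cannot be the functor type. So $(YY)$ has fewer types than $Y$, unless $Y$ has none. Hence $B_i$ has at most $k-i$ types.

(ii) Consider a derivation for $(v(Yv))$, where $v$ is a name. Let $A,A',A''$ be the types used for $Y$, $(Yv)$ and the whole structure. We claim:

(S) $A=A'/\tau(v)$, and $A''$ is a proper subtype of $A$, determined by $A$.

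Suppose that $v$ is the functor of $(Yv)$, so $\tau(v)=A\backslash A'$. Then the left copy of $v$ cannot take an argument on its right. Nor can it be the argument of $(Yv)$, since $A'$ is shorter than $\tau(v)$. This contradiction gives $A=A'/\tau(v)$. In the outer step, $A'=\tau(v)\backslash A''$ or $\tau(v)=A''/A'$, and (S) follows by (U).

By (i), two of the three derivations use the same type for $H_d$. Applying (S) to the successive pairs of arguments, we obtain (ii).

(iii) Let $Y_0,\ldots,Y_6$ be the stages in the construction of the code of $t[p,p,p]$. By (i) and (U), each has exactly one type. By (S), the types $A_0,A_2,A_4$ of $Y_0,Y_2,Y_4$ are distinct, and each is of the form $A'/\tau(p)$. The structures $(Y_0X),(Y_2X),(Y_4X)$ occur in generated terms. If $X$ did not have type $\tau(p)$, it would be the functor in all three, so it would have three distinct types, with arguments $A_0,A_2,A_4$. But $X$ has at most two types, by (i) and (U). □

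## 5. Main results

We regard each rule of a program as a symbol of capacity 2, whose arity is the number of states on its right side. Trees are then terms. Let $r$ be a further symbol, of arity 1 and capacity 2.

**Theorem 5.1.** Let $k\geq 2$. From a program $P$ one can compute, in polynomial time, a consistent sample $D$ of f-structures (respectively, p-structures) such that
$$\mathrm{LA}_k(D)=D\cup\{r(T):T\in\mathrm{Succ}(P)\}.$$

The sample will exhibit two variants of each rule and leave a grammar three options. It may use both variants to keep track of one bit of memory. It may also accept all trees by means of variant 0 alone, or by means of variant 1 alone. In the last two cases the other variant is left unconnected, and this prevents pieces of trees from being forced into the sample sentences.

**Proof:**
*The sample.* We introduce the following *main names*:

- a name $z$;
- a name $s_{q,b}$ for each state $q$ and bit $b$;
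- *ports* $p_r^e$ and $p^e_{h,0},\ldots,p^e_{h,j}$, for $e\in\{0,1\}$ and each rule $h$, of arity $j$.

The *expansion* of $p^e_{h,0}$ is the term $h(p^e_{h,1},\ldots,p^e_{h,j})$. No other name has an expansion.

Each port has a *target*. The target of $p^e_r$ is $s_{q_0,e}$. If $h$ is $q\to q_1\ldots q_j$, $j\geq1$, then the target of $p^e_{h,0}$ is $s_{q,e}$, and that of $p^e_{h,i}$, $i\geq 1$, is $s_{q_i,e}$. If $h$ is $q\to b$, then both ports $p^e_{h,0}$ have the target $s_{q,b}$.

For $e\in\{0,1\}$, let $E_e$ be the set of formal equations $p\approx z$, where $p$ is a port with superscript $e$. Let $E_2$ be the set of equations between all ports and their targets. Let $\varepsilon_q$ be the equation $s_{q,0}\approx s_{q,1}$. *Clauses* are the following triples of equations, read as disjunctions:

(C1) all elements of $E_0\times E_1\times E_2$;

(C2) all triples $(\varepsilon_q,\varepsilon_{q'},\varepsilon_{q'})$ such that $q,q'$ are opposed.

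An assignment of values to names satisfies all clauses (C1) iff it satisfies one of the sets $E_0,E_1,E_2$ entirely.

For each clause $K=(u_1\approx v_1,\ u_2\approx v_2,\ u_3\approx v_3)$, take a new symbol $d_K$ of arity 8 and capacity 2, and six new *auxiliary names* $o_1,o_2,o_3,y_1,y_2,y_3$. The *rows* of $K$ are
$$\begin{array}{l} d_K[\,o_1,\ y_1,\ u_2,\ u_3\,],\\ d_K[\,o_2,\ u_1,\ y_2,\ v_3\,],\\ d_K[\,o_3,\ v_1,\ v_2,\ y_3\,].\end{array}$$
For each port $p$ which has an expansion, take a new symbol $t_p$ of arity 6 and capacity 1.

The *basic terms* are the rows of all clauses, the terms $t_p[p,p,p]$, and $r(p_r^0)$, $r(p_r^1)$. The sample $D$ consists of the basic terms and all terms obtained from them by replacing some occurrences of ports by their expansions. Each basic term yields at most $2^8$ terms, of bounded size. So $D$ is computable in polynomial time.

*The trees of $\mathrm{Succ}(P)$ are forced.* Let $G\in\mathcal G_k$ generate $D$, and let $T\in\mathrm{Succ}(P)$. By lemma 4.2(i), each name $v$ occurring in $D$ has a unique type $\tau(v)$; for any other name choose $\tau(v)$ arbitrarily. By lemma 4.2(iii), the expansion of a port $p$ has type $\tau(p)$. Replacing substructures by structures of the same type, we obtain:

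(T1) if $X_i$ has type $\tau(p^e_{h,i})$ for $i=1,\ldots,j$, then $h(X_1,\ldots,X_j)$ has type $\tau(p^e_{h,0})$;

(T2) if $X$ has type $\tau(p^e_r)$, then $G$ generates $r(X)$.

By lemma 4.2(ii), two rows of each clause agree under $\tau$. If the remaining row is the $i$-th one, then $\tau(u_i)=\tau(v_i)$. Thus $\tau$ satisfies all clauses.

If $\tau$ satisfies $E_0$ or $E_1$, then every tree has type $\tau(z)$, by (T1), and $G$ generates $r(T)$, by (T2).

Otherwise $\tau$ satisfies $E_2$. Put $N=\{q:\tau(s_{q,0})\neq\tau(s_{q,1})\}$. By (C2), $N$ contains no opposed states, so $T$ has an $N$-coloring, by lemma 3.1. We show that the subtree at a node with state $q$ and color $b$ has type $\tau(s_{q,b})$. For a leaf this follows from (T1) and the choice of targets. For another node, a child with state $q_i$ has color $b$ or satisfies $q_i\notin N$. In both cases its subtree has type $\tau(s_{q_i,b})$, by induction, and we apply (T1) with $e=b$. Finally, (T2) shows that $G$ generates $r(T)$.

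*Test automata.* For the converse inclusion we construct a family of automata. Choose a *mode* $i\in\{0,1,2\}$ and a cell $c$. Give each main name $v$ an atomic type $\theta(v)\neq\mathrm S$, called its *value*, making exactly the identifications which follow from
$$E_i\cup\{\varepsilon_q:q\notin N_c\}.$$
Then $\theta$ satisfies all clauses, since opposed states cannot both belong to $N_c$.

In each clause select a true equation, say the $l$-th one. We extend $\theta$ so that the two rows other than the $l$-th one agree. Their two names $o$ get a common new value, and each of their names $y$ gets the value of the main name in the same column of the other row. Each of $o_l,y_l$ gets a new value of its own. All new values differ from S.

The *test automaton* for these choices has the transitions:

- $v\to\theta(v)$, for every name $v$;
- $h(\theta(p^e_{h,1}),\ldots,\theta(p^e_{h,j}))\to\theta(p^e_{h,0})$, for every rule $h$ and $e\in\{0,1\}$;
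- $g(\theta(v_1),\ldots,\theta(v_j))\to\mathrm S$, for every basic term $g(v_1,\ldots,v_j)$.

It respects the capacities and accepts all terms of $D$. By lemma 4.1, $D$ is consistent, and every element of $\mathrm{LA}_k(D)$ is a term accepted by all test automata. We establish two properties of this family.

(A) If a term $X$ reaches the value of some main name in every test automaton, then $X$ contains no auxiliary name.

Every equation of every clause is selected in some test automaton. For an equation of $E_i$, take mode $i$. For $\varepsilon_q$, with $q$ opposed to $q'$, take $c\in Z(q')$. So each auxiliary name $y$ has a value of its own in some test automaton. There $\theta(y)$ is an argument only in a transition leading to S, and S is an argument in no transition. Hence a term containing $y$ can reach only $\theta(y)$ or S. This proves (A).

(B) Let $v$ be a name. If $X$ reaches $\theta(v)$ in every test automaton, then $X$ is $v$ or the expansion of $v$.

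If $v$ is auxiliary, take an automaton in which it has a value of its own; only $v$ reaches this value. Let $v$ be a main name. By (A), we may disregard the transitions for auxiliary names. For $v=z$, take mode 2. For $v=s_{q,b}$, take mode 0 and $c\in Z(q)$. In these automata the only remaining transition leading to $\theta(v)$ is that for $v$.

If $v$ is a port with superscript $e$, take mode $1-e$. Then no port with superscript $e$ shares its value with another main name. So the value of such a port without an expansion is reached only by this port. Consequently, the value of $p^e_{h,0}$ is reached only by $p^e_{h,0}$ and its expansion. This proves (B).

*Nothing else is forced.* Let $W$ be accepted by all test automata. Its outermost symbol is $t_p$, $d_K$ or $r$.

The symbol $t_p$ has only one transition. So, in the first case, (B) applies to every argument of $W$, and $W\in D$.

In the second case, the first argument of $W$ is one of the names $o_l$ of $K$, since no other term reaches their values. In every test automaton, the only transition for $d_K$ which admits this first argument is that of the $l$-th row. Again (B) applies to every argument, and $W\in D$.

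Finally, let $W=r(X)$ and $W\notin D$. By (A), $X$ contains no auxiliary name. In mode $e\in\{0,1\}$, the term $X$ reaches $\theta(z)$ or $\theta(p_r^{1-e})$. The latter would give $X=p_r^{1-e}$, whence $W\in D$. So $X$ reaches $\theta(z)$, which implies that all names in $X$ are $z$ or ports with superscript $e$. This holds for both values of $e$, so the only possible name in $X$ is $z$. But $z$ cannot occur either, since in mode 2 its value is an argument in no transition for $r$ or for a rule.

Thus $X$ consists of rules only. Take mode 2, any cell $c$, and an accepting computation on $r(X)$. Names $s_{q,b}$ with different $q$ have different values, so $X$ is a tree from $q_0$. Color each leaf by its bit, and each other node by the superscript $e$ of the transition used there. For $q\in N_c$ we have $\theta(s_{q,0})\neq\theta(s_{q,1})$, so this is an $N_c$-coloring. Since $c$ is arbitrary, $X\in\mathrm{Succ}(P)$, by lemma 3.1. □

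The grammars of lemma 4.1 have only atomic argument types. Hence theorem 5.1 remains true for the classes of $k$-valued grammars of order at most $n$, for any $n\geq 1$, considered in [3].

**Theorem 5.2.** For every $k\geq2$, the nontriviality problem is 2-EXPTIME-complete under polynomial-time many-one reductions, both for f-structures and for p-structures. The same holds for the problem whether $\mathrm{LA}_k(D)$ is infinite. Hardness holds already for consistent samples such that $\mathrm{LA}_k(D)$ is either equal to $D$ or infinite.

**Proof:**
The upper bounds are given by proposition 2.2. By the theorem of Chandra, Kozen and Stockmeyer [5], 2-EXPTIME is the class of problems accepted by alternating Turing machines in space $2^{n^{O(1)}}$. Apply lemma 3.2 and theorem 5.1, and observe that no term $r(T)$, where $T$ is a tree, belongs to $D$. □

By the time hierarchy theorem, these problems cannot be solved in exponential time. By contrast, whether a *given* structure is forced is a question in coNP, since one can guess a grammar in $\mathrm{OUT}_k(D)$ which rejects it.

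We turn to sizes. It is noted in [3] that a lower approximation consisting of f-structures is generated by some categorial grammar, though perhaps not by a $k$-valued one. The second part of the next theorem shows how large the gap can be.

**Theorem 5.3.** For every $k\geq 2$ there are consistent samples $D_m$ of f-structures (respectively, p-structures), of size $m^{O(1)}$, with the following properties.

(i) $D_m$ forces infinitely many new structures, and each of them has size at least $2^{2^{2^m}}$.

(ii) In the case of f-structures, every grammar with f-language $\mathrm{LA}_k(D_m)$ assigns at least $2^{2^m}/m^{O(1)}$ types to some lexical atom.

**Proof:**
Take a deterministic machine which, on input $1^m$, counts up to $2^{2^m}$ and accepts. Regard every non-halting configuration as universal, with two equal successors. The accepting computation tree has at least $2^{2^{2^m}}$ nodes, and lemma 3.2 and theorem 5.1 yield (i).

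Let $n$ be the size of $D_m$, and let a $j$-valued grammar generate $\mathrm{LA}_k(D_m)$. In our codes, a lexical atom takes at most $k+7$ successive arguments. So at most $s=jn(k+8)$ types occur in derivations of generated structures, and the language is recognized by a tree automaton with $s$ states. As in proposition 2.2, it contains a new structure of size at most $2^{s(2n+1)}$. By (i), $s(2n+1)\geq 2^{2^m}$, which gives (ii). □

For strings we use a different method. Kanazawa [10] proves that the string languages of $k$-valued grammars over a fixed lexicon $\Sigma$ form a class of finite elasticity. By [2] (see also [3], condition (D')), this is equivalent to the following statement.

(FE) Every set $K\subseteq\Sigma^+$ has a finite subset $F$ such that each language of the class which contains $F$ contains $K$.

Let $K^{\leq n}$ denote the set of strings in $K$ of length at most $n$.

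**Lemma 5.1.** Let $K\neq\emptyset$ be an intersection of string languages of $k$-valued grammars over $\Sigma$. Then $\mathrm{LA}_k(K^{\leq n})=K$ for all sufficiently large $n$.

**Proof:**
The languages being intersected contain $K^{\leq n}$, which gives $\subseteq$. By (FE), $\supseteq$ holds as soon as $F\subseteq K^{\leq n}$. □

We consider an example. Take two rigid grammars, with atomic types $p,q$:
$$a\mapsto(p/q)/p,\quad u\mapsto p,\quad b\mapsto q,\quad v\mapsto p\backslash\mathrm S,\quad c\mapsto\mathrm S\backslash\mathrm S;$$
$$a\mapsto\mathrm S/\mathrm S,\quad u\mapsto\mathrm S/p,\quad b\mapsto(p/q)/p,\quad v\mapsto p,\quad c\mapsto q.$$
They generate the strings $a^iub^ivc^j$ and $a^jub^ivc^i$, respectively, where $i,j\geq0$. Therefore, for every $k\geq1$ and all sufficiently large $n$, the lower approximation determined by $\{a^iub^ivc^i:i\leq n\}$ is $\{a^iub^ivc^i:i\geq0\}$. This language is not context-free.

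**Theorem 5.4.** There is a finite lexicon $\Sigma$ such that, for every $k\geq1$, the nontriviality problem for samples of strings over $\Sigma$ is recursively enumerable but undecidable. No recursive function of the size of a sample bounds the length of the shortest new string which it forces.

**Proof:**
By proposition 2.1, consistency and membership in $\mathrm{LA}_k(D)$ are decidable. So the problem is recursively enumerable, and a recursive bound would make it decidable. It remains to prove undecidability.

Let $W_i$ be the $i$-th recursively enumerable set. We fix a nondeterministic machine with two stacks, which starts in state $q_{\mathrm{in}}$ with $1^i\bot$ on the first stack and $\bot$ on the second. It either proceeds directly to acceptance, or guesses a number $x$ (each in exactly one way) and deterministically runs a procedure which accepts iff $x\in W_i$. An instruction $(q,X,Y;q',\gamma,\delta)$ changes the state from $q$ to $q'$ and replaces the top symbols $X,Y$ by the words $\gamma,\delta$. The machine accepts by entering a state $q_{\mathrm{fin}}$ with both stacks empty, and no instruction leaves $q_{\mathrm{fin}}$.

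Let $\Sigma$ consist of the instructions and one further atom $\#$. Treat states and stack symbols as atomic types different from S. For $\gamma=X_1\ldots X_j$, write $X/\gamma$ for $(\cdots(X/X_j)/\cdots)/X_1$; for empty $\gamma$ this is $X$. We define three rigid grammars.

| | type of $\#$ | type of $(q,X,Y;q',\gamma,\delta)$ |
|---|---|---|
| $G_1^i$ | $\mathrm S/(1^i\bot)$ | $X/\gamma$ |
| $G_2$ | $\mathrm S/\bot$ | $Y/\delta$ |
| $G_3$ | $\mathrm S/q_{\mathrm{in}}$ | $q$ if $q'=q_{\mathrm{fin}}$, and $q/q'$ otherwise |

An assignment $a\mapsto X/\gamma$ acts as the context-free production $X\to a\gamma$, and leftmost derivations record the contents of a stack. Hence $G^i_1$ generates the strings $\#w$ such that the instruction sequence $w$ can be executed on the first stack and empties it. $G_2$ does the same for the second stack. $G_3$ checks that $w$ leads from $q_{\mathrm{in}}$ to $q_{\mathrm{fin}}$. So
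$$K_i=L(G^i_1)\cap L(G_2)\cap L(G_3)$$
consists of the accepting computations on input $i$, each preceded by $\#$. This set is nonempty, and it is infinite iff $W_i$ is infinite.

Put $f(i,n)=1$ if $K_i^{\leq n}$ is nonempty and forces a new string, and $f(i,n)=0$ otherwise. By lemma 5.1, $\lim_n f(i,n)$ exists; it equals 1 if $K_i$ is infinite and 0 if $K_i$ is finite. If the nontriviality problem were decidable, then $f$ would be recursive, and $\{i: W_i\text{ is infinite}\}$ would be a $\Delta^0_2$ set. This is impossible, since this set is $\Pi^0_2$-complete [16]. □

Two cases are not classified here. For rigid grammars and p-structures we have only the upper bounds of proposition 2.2. Also, the samples of theorem 5.1 use a growing lexicon, and we do not know the complexity of the problem for structures over a fixed one.
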